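\documentclass{ifacconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lb}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{{\mathbf{R}}}
\newcommand{\ad}{\mathrm{ad}}

\begin{document}
\begin{frontmatter}

\title{Bounds on time-optimal concatenations of arcs for
driftless systems: the critical dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider driftless systems with $m\ge 2$ independently bounded inputs on a manifold of dimension $n$. We determine all pairs $(m,n)$ for which, near a generic point of a generic system, short time-optimal trajectories consist of a bounded number of bang and singular arcs. This happens if and only if $n\le 5$, or $m=2$ and $n\le 7$. In these dimensions a bound, which may depend on the point, holds under explicit Lie bracket conditions. In all other cases there are an open set of systems and an open set of points at which no bound exists.
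\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question in optimal control is how many times an optimal control can switch. A local bound on this number rules out chattering and leaves finitely many patterns of arcs from which to build an optimal synthesis.

We address this question for the minimum time problem associated with
\be\label{sys}
\dot q=\sum_{i=1}^m u_iX_i(q),\qquad u\in[-1,1]^m,
\ee
where $X_1,\dots,X_m$ are smooth vector fields on a manifold $M$ of dimension $n$. Its solutions are the shortest paths of a sub-Finsler structure of $\ell^\infty$ type. For $m=2$ and $n=3$, \citet{S19} proved that near a generic point short time-optimal trajectories have at most five arcs.

Other known bounds for \eqref{sys} in dimension at least three concern nilpotent models, such as the Heisenberg group \citep{BLD}, the Martinet distribution \citep{BBLS}, and the Cartan group \citep{ALS}. For single-input systems with drift, bounds near generic points, and near some degenerate ones, are available in dimension three \citep{Sch,AG,AS}. Generic points in dimension four are treated by \citet{S05}.

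There are also obstructions. \citet{LZ} give systems of the form \eqref{sys}, with very special bracket relations, whose shortest paths switch infinitely often. For single-input systems of large dimension, chattering extremals persist under perturbation \citep{Ku,ZB}, but those results do not say whether such extremals are optimal; see \citet{Ag}. The generic results of \citet{BS} and \citet{BCS} hold in arbitrary dimension. They restrict the way in which switching times accumulate, rather than their number.

In this paper we find all pairs $(m,n)$ for which a local bound exists near generic points. By Theorem~\ref{t:main}, these are the pairs with $n\le5$, together with $(2,6)$ and $(2,7)$. The positive part includes generic structures on Engel, Cartan, and five-dimensional contact distributions, and it covers abnormal trajectories. We do not compute the bound, and we allow it to depend on the point. The negative part produces, for an open set of systems and of initial points, arbitrarily short optimal trajectories with arbitrarily many switchings. We do not claim that a single trajectory has infinitely many.

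The proof starts from the six-arc pattern excluded by \citet{S19}, in which two vertices of the control set interlace. Using the second variation of \citet{AG}, we show that two vertices can interlace many times only if the covector almost annihilates the corresponding bracket. In dimension at most five this reduces any number of inputs to two. We then treat two inputs in dimension at most seven. Near the most degenerate abnormal covectors we complement the second-order conditions by finite variations, which merge many small loops into a few larger ones.

\section{The time-optimal problem and necessary conditions for optimality}

We write $X(u)=\sum_iu_iX_i$ and $[X,Y]=DY\,X-DX\,Y$. A \emph{vertex} is an element of $\{-1,1\}^m$. A time-optimal trajectory is injective, and its control satisfies $\|u\|_\infty=1$ a.e.

An open interval is an \emph{arc} of a control $u$ if, on it, each $u_i$ is a.e.\ equal to $1$, a.e.\ equal to $-1$, or a.e.\ in $(-1,1)$. In the last case $u_i$ is \emph{singular} on the arc. An arc is \emph{bang} if no input is singular, and \emph{singular} otherwise. An interior time which belongs to no arc is a \emph{switching time}.

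A point $q_0\in M$ is \emph{tame} if there exist a neighborhood $\Omega$ of $q_0$ and constants $T,K>0$ such that every time-optimal control of duration at most $T$, with trajectory in $\Omega$, has at most $K$ switching times.

\subsection{First-order conditions}

Let $q:[0,T]\to M$ be time-optimal, with control $u$. By the Pontryagin maximum principle \citep{ASa} it has an \emph{extremal lift}, that is, a nonzero solution $\lb(t)\in T^*_{q(t)}M$ of the adjoint equation such that, for a constant $H\ge0$ and for a.e.\ $t$,
\[
\la\lb(t),X(u(t))\ra=\max_{v\in[-1,1]^m}\la\lb(t),X(v)\ra=H.
\]
We set $h_v=\la\lb,X(v)\ra$. A vertex $v$ is \emph{used} at time $t$ if $v_i=u_i(t)$ whenever $|u_i(t)|=1$. Thus $u(t)$ is a convex combination of the used vertices, and $h_v=H$ at almost every time at which $v$ is used. We denote by $S_v$ the closed essential support of the set of such times.

For a vector field $Y$, let $Y^t$ be its pull-back by the flow of $u$ from time $0$ to time $t$. Then
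\be\label{pull}
\la\lb(0),Y^t\ra=\la\lb(t),Y\ra,\quad \tfrac{d}{dt}Y^t=[X(u(t)),Y]^t.
\ee

\subsection{Second-order conditions}

We need a version of the condition of \citet{AG} for measurable controls, without uniqueness of the lift. Conditions of this kind, and their proof by penalization, can be found in \citet{Ar}. We include the argument.

\begin{theorem}\label{t:second}
Every time-optimal trajectory has an extremal lift with the following property. If $t_1<\dots<t_k$ and $t_i\in S_{v_i}$, then the quadratic form
\[
Q(\alpha)=\sum_{i<j}\alpha_i\alpha_j\la\lb(0),[X(v_i)^{t_i},X(v_j)^{t_j}]\ra
\]
has at most $2n$ positive eigenvalues.
\end{theorem}

\begin{pf}
Let $E$ be the endpoint map, defined near $u$ in $L^\infty([0,T],\RR^m)$ and written in a chart centered at $q(T)$. Let $J(u')=\int_0^T\|u'\|_\infty dt$. By optimality and reparameterization, $J(u')\ge T$ whenever $E(u')=0$.

Let $\mathcal V$ be spanned by the functions $\omega v$, where $v$ is a vertex and $\omega$ is bounded and vanishes outside a set on which $v$ is used and the unsaturated components of $u$ stay away from $\pm1$. Near $u$, the cost $J$ is affine along each finite-dimensional subspace of $\mathcal V$.

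Fix finitely many $\xi_i\in\mathcal V$ and $u^j\in L^\infty$. Consider the controls
\[
u+\sum x_i\xi_i+\sum y_j(u^j-u),
\]
with $(x,y)$ in a small compact neighborhood of $0$ in $\{y\ge0\}$. By convexity their cost is at most the affine function
\[
\hat J=J\Big(u+\sum x_i\xi_i\Big)+\sum y_j(J(u^j)-T).
\]
The minimizers of $\hat J+N|E|^2+|x|^4+|y|^4$ tend to $0$ as $N\to\infty$. Normalize the vectors $(1,-2NE)$ at these minimizers, and let $(H,p)$ be a limit point. The first-order conditions in $y$ give
\be\label{first}
H\,(J(u^j)-T)\ge p\,d_uE(u^j-u).
\ee
The second-order conditions in $x$, restricted to the kernel of $\partial_xE$, show that $p\,d^2_uE$ has at most $n$ positive eigenvalues on the span of the $\xi_i$.

Both properties are closed in $(H,p)$. By compactness of the unit sphere, one pair $(H,p)$ satisfies them for all finite families. Inequality \eqref{first} for all $u^j$ is the maximum principle with $\lb(T)=p$, and it forces $p\ne0$.

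On $\ker d_uE$, the form $p\,d_u^2E$ coincides with
\[
\xi\mapsto\iint_{t<t'}\la\lb(0),[X(\xi(t))^t,X(\xi(t'))^{t'}]\ra\,dt\,dt';
\]
see \citet[Chapter 20]{ASa}. Hence the latter form has positive index at most $2n$ on $\mathcal V$. To conclude, take $\xi=\sum\alpha_i\omega_iv_i$, where $\omega_i\ge0$ approximates the Dirac mass at $t_i$.
\end{pf}

\section{Bound on the number of arcs}\label{s:bound}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $m\ge2$ and $n=\dim M\ge2$, and endow the $m$-tuples of vector fields with the Whitney $C^\infty$ topology.
\begin{itemize}
\item[(i)] Assume that $n\le5$, or that $m=2$ and $n\le7$. Then, for an open and dense set of systems \eqref{sys}, the tame points form an open and dense subset of $M$.
\item[(ii)] In all other cases there exist a nonempty open set $\Omega\subset M$ and a nonempty open set of systems for which no point of $\Omega$ is tame.
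\end{itemize}
\end{theorem}

Part (ii) is proved in Section~\ref{s:neg}. Part (i) follows from an explicit criterion. Given an ordered pair $(v,w)$ of linearly independent vertices, set
\begin{gather*}
X=X(v),\quad Y=X(w),\quad Z=[X,Y],\\
Z_{ij}=\ad_Y^j\ad_X^iZ,\qquad \mathcal E=\{X-Y,Z,Z_{10},Z_{01}\}.
\end{gather*}

\begin{theorem}\label{t:crit}
The point $q_0$ is tame if each of the following families spans $T_{q_0}M$, for every pair $(v,w)$ and every triple $(v_1,v_2,v_3)$ of linearly independent vertices:
\begin{itemize}
\item[(a)] $\{Z_{i0}\mid 0\le i<n\}$;
\item[(b)] $\mathcal E\cup\{Z_{20},Z_{11},Z_{02}\}$ and $\mathcal E\cup\{Z_{20},Z_{11},Z_{30}\}$;
\item[(c)] $\mathcal E\cup\{X,Z_{20},Z_{11}\}$ and $\mathcal E\cup\{X,Z_{20},Z_{02}\}$;
\item[(d)] $X(v_1-v_2)$, $X(v_1-v_3)$, and the three brackets $[X(v_i),X(v_j)]$, $i<j$.
\end{itemize}
\end{theorem}

The families in (b) and (c) have seven elements. The one in (d) has five, and it is absent when $m=2$.

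We argue by contradiction. Throughout this section we assume (a)--(d), and we fix a sequence of time-optimal trajectories which shrink to $q_0$, whose durations tend to zero, and whose numbers of switching times tend to infinity (or are infinite). We take the lifts given by Theorem~\ref{t:second}. After normalization they converge uniformly to some $\lb_0\ne0$. The subscript $0$ on a function denotes its value at $\lb_0$.

We omit the index of the sequence and pass freely to subsequences. The symbols $o$, $O$, $\lesssim$, $\asymp$ refer to the sequence, and they are uniform with respect to the times and arcs involved. A sequence of intervals is \emph{wild} if the number of switching times in it is unbounded; we then assume that this number tends to infinity. If a wild interval is cut into a bounded number of pieces, one of them is wild.

\subsection{Reduction to two inputs}

\begin{lemma}\label{l:red}
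There exist a wild interval $I$ and independent vertices $v,w$ such that $u\in\mathrm{span}(v,w)$ a.e.\ on $I$, and such that $h_v=h_w=H$ and $\la\lb,[X(v),X(w)]\ra=0$ at $\lb_0$.
\end{lemma}

\begin{pf}
Let $v,w$ be vertices such that $\gamma=\la\lb_0,[X(v),X(w)]\ra$ is nonzero. Suppose that $4(2n+1)$ increasing times belong alternately to $S_v$ and $S_w$. Split them into consecutive groups of four, and give the $j$-th group the coefficients $z_j(1,\gamma,-1,-\gamma)$. All pull-backs converge to the original vector fields, so
\[
Q=2\gamma^2|z|^2+o(|z|^2),\qquad z\in\RR^{2n+1}.
\]
This contradicts Theorem~\ref{t:second}. Alternations between $S_v$ and $S_w$ therefore have bounded length. Hence we can cut the time interval into a bounded number of pieces, on each of which one of $v,w$ is almost never used.

Do this for all such pairs, and let $I$ be a wild piece. The vertices used on $I$ with positive measure have the same value $h_v=H$ at $\lb_0$, and $\lb_0$ annihilates their mutual brackets. By (d) they span a space of dimension at most two. If the dimension were one, the trajectory would move injectively along one integral curve, and $I$ would be a bang arc.
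\end{pf}

From now on we work in $I$ and write $u=\dot s\,v+\dot r\,w$. The vertices $v,w$ agree in some coordinate and differ in another, so
\be\label{max}
\begin{gathered}
|\dot s|+|\dot r|=1,\\
\dot s\,h_v+\dot r\,h_w=H=\max(|h_v|,|h_w|).
\end{gathered}
\ee
An interval on which the signs of $\dot s$ and $\dot r$ are a.e.\ constant is an arc.

Let $P,a,b,A,B,C,D$ be the functions on $T^*M$ obtained by pairing with $Z,Z_{10},Z_{01},Z_{20},Z_{11},Z_{02},Z_{30}$, respectively. Thus $P_0=0$. By \eqref{pull} and the Jacobi identity,
\be\label{eqs}
\begin{gathered}
dh_v=-P\,dr,\quad dh_w=P\,ds,\quad dP=a\,ds+b\,dr,\\
da=A\,ds+B\,dr,\qquad db=B\,ds+C\,dr.
\end{gathered}
\ee

We shall use three symmetries. We can change the sign of $v$ or of $w$. We can exchange $v$ and $w$. We can also reverse time, changing the signs of $t,X,Y,\lb$; this preserves $a,b$ and changes the signs of $P,A,B,C$.

\subsection{Consequences of the second-order conditions}

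Let $S$ and $R$ be the essential supports of $\dot s$ and $\dot r$ in $I$. An \emph{$s$-block} is a compact interval with endpoints in $R$ on which $\ell=\int|ds|>0$. Its \emph{strength} is $-\ell^{-2}\int b\,ds$. An \emph{$r$-block} has endpoints in $S$ and $\ell=\int|dr|>0$. Its strength is $\ell^{-2}\int a\,dr$.

\begin{lemma}\label{l:block}
Among any $2n+1$ disjoint blocks contained in an interval of length $L$, one has strength at most $O(L)$.
\end{lemma}

\begin{pf}
For an $s$-block $[t_1,t_2]$, take in Theorem~\ref{t:second} the fields $Y^{t_1},Y^{t_2}$ with coefficients $z/\ell,-z/\ell$. We have
\[
Y^{t_2}-Y^{t_1}=\int Z^t\,ds,\qquad [Z^t,Z^{t'}]=O(|t-t'|).
\]
Consequently
\[
-\la\lb(0),[Y^{t_1},Y^{t_2}]\ra=-\int b\,ds+O(L\ell^2).
\]
The same computation applies to $r$-blocks, with $X^{t_2}-X^{t_1}=-\int Z^t\,dr$. The cross term of two disjoint blocks is the bracket of two such integrals. In the variables $z$, the matrix of $Q$ is thus the diagonal matrix of the strengths plus $O(L)$. It cannot be positive definite.
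\end{pf}

Let $\mu/|I|\to\infty$. Starting from the left end of $I$, extend an open interval as long as it contains no block of strength larger than $\mu$, and then start again. By Lemma~\ref{l:block} this procedure cannot stall, and it ends after a bounded number of steps. Taking $\mu=|I|^{1/2}$ and replacing $I$ by a wild piece, we may assume that
\be\label{stab}
\int b\,ds\ge-o(\ell^2),\qquad \int a\,dr\le o(\ell^2)
\ee
on all $s$-blocks and all $r$-blocks, respectively.

We claim that, a.e.\ on the set $\{P=0\}$,
\be\label{sing}
\dot s\,\dot r\ne0,\qquad a\dot s+b\dot r=0,\qquad b\dot s\ge0\ge a\dot r.
\ee
Indeed, if $P=\dot r=0$ on a set of positive measure, repeated differentiation shows that $\lb$ annihilates every $Z_{i0}$ a.e.\ on it, against (a). The case $P=\dot s=0$ is symmetric. The equality is $\dot P=0$. The inequalities follow from \eqref{stab}, applied to short blocks around Lebesgue points.

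A \emph{$v$-arc} is a maximal interval on which $\dot r=0$, and a \emph{$w$-arc} is one on which $\dot s=0$. By injectivity these are bang arcs. Such an arc is \emph{complete} if it is compactly contained in the open interval under consideration. Its closure is then a block.

\subsection{Intervals on which a bracket of length three is nonzero}

The count of zeros in the next proof adapts an argument of \citet{Su79}.

\begin{lemma}\label{l:glide}
Assume that $(b_0,A_0,B_0)\ne0$. Let $J\subset I$ be an interval on which $\dot s\ge0$ and $P\dot r=0$ a.e. Suppose that, a.e.\ where $\dot r\ne0$, $b$ is bounded below by a positive continuous function on $J$. Then $J$ is not wild.
\end{lemma}

\begin{pf}
By \eqref{sing}, $dr=-\kappa a\,ds$, where $\kappa=1/b$ if $\dot r\ne0$ and $\kappa=0$ otherwise. The function $\kappa$ is nonnegative and locally bounded, so $s$ can be used as a parameter.

On an interval where $a\ne0$, the function $P$ is monotone, since $dP/ds\in\{a,0\}$ a.e. Such an interval consists of at most three arcs, according to the sign of $P$. It remains to bound the number of zeros of $a$.

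Set $f_j=\la\lb,Z_{j+1,0}\ra$, so that $f_0=a$. By (a) there is a least $k<n$ with $f_k(\lb_0)\ne0$, and we may assume $k\ge1$. We have a system
\be\label{hess}
\frac{df_j}{ds}=f_{j+1}+\sum_{i\le j}c_{ji}f_i,\qquad 0\le j<k,
\ee
with locally bounded coefficients, and $f_k$ never vanishes. By an integrating factor, $f_1$ vanishes between any two zeros of $f_0$. This settles the case $A_0\ne0$, in which $k=1$.

In the other cases we arrange that all $c_{ji}$ are uniformly bounded, except that $c_{00}$ may be so on one side only. If $b_0\ne0$, this holds because $\kappa$ is uniformly bounded. If $B_0\ne0$, the Hamiltonian field $\vec h_w$ is transversal to $\{a=0\}$. We then redefine $f_{j+1}$, inductively, as the function which is constant along $\vec h_w$ and equals $\vec h_vf_j$ on $\{a=0\}$. It differs from $\vec h_vf_j$ by a smooth multiple of $a$. The change of functions is triangular, so $f_k(\lb_0)\ne0$, and \eqref{hess} still holds. Now $\kappa$ appears only in $c_{00}=-\kappa B+O(1)$.

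Put $g_k=0$ and solve, for $1\le j<k$,
\[
\frac{dg_j}{ds}=g_{j+1}+c_{j0}+\sum_{1\le i\le j}c_{ji}g_i-g_j(g_1+c_{00})
\]
on a compact subinterval of $J$. Take zero data at the left end if $c_{00}$ is uniformly bounded below, and at the right end otherwise. Since $J$ is short, $|g_j|\le1$.

The functions $f_j-g_jf_0$, $1\le j\le k$, satisfy a system of the form \eqref{hess} with one equation less and uniformly bounded coefficients. Moreover $f_1-g_1f_0$ vanishes between any two zeros of $f_0$. By induction, $a$ has at most $k$ zeros.
\end{pf}

Call a complete $v$-arc \emph{backward} if $b\dot s<0$ on it. Since $b$ is uniformly Lipschitz, \eqref{stab} shows that
\be\label{back}
b=o(\ell)\quad\text{on a backward arc of length }\ell.
\ee

\begin{lemma}\label{l:reg}
Assume that $(b_0,A_0,B_0)\ne0$. Let $J\subset I$ be an interval containing no zero of $b$ and no backward arc. Then $J$ is not wild. Moreover, $|h_v|=H$ on $J$, except on at most three bang arcs at each end.
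\end{lemma}

\begin{pf}
Changing the sign of $v$, we may assume $b>0$. If $H=0$, then $P=0$ by \eqref{eqs} and $\dot s\ge0$ by \eqref{sing}, so Lemma~\ref{l:glide} applies. Let then $H>0$.

There is no $s$-block in $J$ on which $\dot s\le0$. Indeed, such a block would contain either a backward arc or arbitrarily short blocks violating \eqref{stab}.

On a component of $\{h_v<H\}$ we have $\dot s\le0$. Therefore $\dot s=0$ between any two of its points which belong to $R$. The component thus consists of at most three bang arcs, with controls $-v,\pm w,-v$.

Suppose that $h_v=H$ at both its ends. Since $h_v=-H$ where the control is $-v$, the component is a single bang arc with control $\pm w$. But on it $\ddot h_v=-b<0$, which is impossible.

Hence $\{h_v=H\}$ is an interval, possibly empty. On it $\dot s\ge0$ and $P\dot r=0$, and we apply Lemma~\ref{l:glide}.
\end{pf}

\subsection{Controls in one edge}

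\begin{lemma}\label{l:edge}
Assume that $h_v=h_w$ and $a=b=0$ at $\lb_0$. An interval $J\subset I$ on which $\dot s,\dot r\ge0$ is not wild.
\end{lemma}

\begin{pf}
Set $\varphi=h_v-h_w$. Then $\dot\varphi=-P$. Moreover, $\dot r=0$ where $\varphi>0$, and $\dot s=0$ where $\varphi<0$. By \eqref{sing}, an interval on which $\varphi\equiv0$ is an arc. It is thus enough to bound the number of complete arcs.

On a complete $v$-arc $[0,\ell]$, the function $\varphi$ is nonnegative and vanishes at both ends. Hence $\int_0^\ell P=0$ and $P(0)\le0\le P(\ell)$. Integrating by parts,
\begin{align}
P(0)+P(\ell)&=\frac1\ell\int_0^\ell t(\ell-t)A\,dt,\label{T1}\\
\ell a(\ell)-2P(\ell)&=\frac1\ell\int_0^\ell t^2A\,dt,\label{T2}\\
-\ell a(0)-2P(0)&=\frac1\ell\int_0^\ell(\ell-t)^2A\,dt.\label{T3}
\end{align}
On a complete $w$-arc the same identities hold with $b,C$ in place of $a,A$, and $P(0)\ge0\ge P(\ell)$. At an endpoint where $P\ne0$, a bang arc of the other type is adjacent.

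A \emph{pair} consists of a complete $v$-arc $(\tau^-,\tau)$ of length $\ell$ and a complete $w$-arc $(\tau,\tau^+)$ of length $\ell'$. We make two observations, valid whenever \eqref{stab} holds with $o(\mu\ell^2)$ in place of $o(\ell^2)$. At first we use them with $\mu=1$.

\emph{Observation 1.} Let $G=a+\gamma b$, where $\gamma\asymp\mu$ is a positive constant, and suppose that
\[
dG\le-c(\mu^2ds+\mu\,dr)
\]
for a fixed $c>0$. Then there is no complete $w$-arc in $\{G>0\}$ and no complete $v$-arc in $\{G<0\}$.

Indeed, on a complete $w$-arc $\int b\,dr\le0$. If $G>0$ on it, then $\int a\,dr\ge\int G\,dr\ge c\mu\ell^2/2$. On a complete $v$-arc $\int a\,ds\ge0$. If $G<0$ on it, then $\gamma\int b\,ds\le-c\mu^2\ell^2/2$.

\emph{Observation 2.} If $A\ge A_1>0$, $C\ge C_1>0$, and $|B|\le B_1$ on a pair, then
\be\label{pair}
\tfrac43\sqrt{A_1C_1}\le B_1+o(\mu).
\ee
Indeed, \eqref{T1}--\eqref{T3} give $a(\tau)\ge\frac23A_1\ell$ and $b(\tau)\le-\frac23C_1\ell'$. Applying \eqref{stab} to the two arcs, we get
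\[
\tfrac43C_1\ell'\le(B_1+o(\mu))\ell,\quad \tfrac43A_1\ell\le(B_1+o(\mu))\ell',
\]
and we multiply these inequalities.

{\bf Case 1: $B_0\ne0$.} Reversing time, we may assume $B_0<0$.

Suppose that $A_0+\gamma B_0<0$ and $B_0+\gamma C_0<0$ for some $\gamma>0$. Then Observation 1 applies, and by symmetry it suffices to consider the interval $\{G>0\}$. After removing at most one $w$-arc at each end, we have $\varphi\ge0$, and hence $P\dot r=0$. Where $\dot r\ne0$, \eqref{sing} gives $a\le0$, that is, $b\ge G/\gamma$. We conclude by Lemma~\ref{l:glide}.

If there is no such $\gamma$, then $A_0,C_0>0$ and $B_0^2\le A_0C_0$. By \eqref{pair} there are no pairs. By \eqref{T1}, however, each complete $v$-arc is followed by a $w$-arc, and each complete $w$-arc is preceded by a $v$-arc. So there are at most two complete arcs.

{\bf Case 2: $B_0=0$.} By (b) and the symmetries, we may assume $C_0>0$ and $(A_0,D_0)\ne0$.

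By \eqref{T1}, all complete $w$-arcs but at most one belong to a pair. For a pair, set $\beta=-b(\tau)$. Identities \eqref{T2} and \eqref{T3} on its $w$-arc give
\be\label{beta}
\begin{gathered}
\ell'\lesssim\beta,\qquad P(\tau)\lesssim\beta^2,\\
b(\tau^+)^2\lesssim\beta^2\lesssim b(\tau^+)^2+|P(\tau^+)|.
\end{gathered}
\ee
Since $B=o(1)$, \eqref{stab} on its $v$-arc gives $\beta=o(\ell)$. Therefore
\be\label{bsmall}
b=o(\ell)\quad\text{on each pair.}
\ee

We first bound the number of pairs. If $A_0\ne0$, put $\hat A=A$. Otherwise, let $\hat A,\hat B$ be the functions which are constant along $\vec h_w$ and equal $A,B$ on the transversal hypersurface $\{b=0\}$. They differ from $A,B$ by smooth multiples of $b$, and
\[
d\hat A=(D_0+o(1))\,ds,\qquad d\hat B=O(1)\,ds.
\]
Cutting $J$ once, we may assume that $\hat A$ has constant sign.

Given a pair, let $\sigma$ be the maximum of $|\hat A|$ on it. Then $\sigma\gtrsim\ell$. By \eqref{bsmall}, the right-hand sides of \eqref{T1}--\eqref{T3} on its $v$-arc have the sign of $\hat A$ and modulus $\asymp\sigma\ell^2$.

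When $A_0=0$, let $k$ be the value of $\hat B$ at the end of $J$ where $|\hat A|$ is smaller, so that $\hat B=k+O(\hat A)$. Let $N\to\infty$ so slowly that $Nk\to0$ and that \eqref{bsmall} still holds with $Nb$ in place of $b$. Cutting $J$ once more leaves two possibilities.

\emph{First possibility: $A_0\ne0$, or $|\hat A|\ge Nk^2$ on $J$.} Then $B=o(\sqrt\sigma)$ on each pair. We claim that each pair is immediately preceded by a $w$-arc, and that
\be\label{big}
\sigma\ell^2+|P(\tau^-)|\lesssim\beta^2
\ee
for each pair which is immediately followed by another one. Note that \eqref{big} implies $b=-\beta(1+o(1))$ on the $v$-arc.

If $\hat A>0$, then \eqref{big} holds for all pairs, by \eqref{T1} and \eqref{beta}. In particular $b(\tau^-)<0$, so by \eqref{stab} there are no short $s$-blocks near $\tau^-$. Points of $R$ accumulate at $\tau^-$ from the left. Hence $\dot s=0$ on a left neighborhood of $\tau^-$.

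If $\hat A<0$, then \eqref{T1} and \eqref{T3} give $P(\tau^-)<0<a(\tau^-)$, so the pair is preceded by a $w$-arc. If it is followed by another pair, then $a(\tau^+)>0$, whence $a(\tau)\ge-o(\sqrt\sigma\,\beta)$. Now \eqref{T2} gives
\[
\sigma\ell^2\lesssim\beta^2+o(\sqrt\sigma\,\ell\beta),
\]
and \eqref{big} follows using \eqref{T1}. The claim is proved.

If the number of pairs were unbounded, the claim would provide $2n+1$ consecutive pairs satisfying \eqref{big}. By \eqref{beta} and \eqref{big}, their values of $\beta$ are comparable. Since $\ell^3\lesssim\sigma\ell^2\lesssim\beta^2$, they lie in an interval of length $O(\beta^{2/3})$. Their $v$-arcs have strength $\asymp\beta/\ell\gtrsim\beta^{1/3}$. As $\beta\to0$, this contradicts Lemma~\ref{l:block}.

\emph{Second possibility: $A_0=0$ and $|\hat A|\le Nk^2$ on $J$.} Put $\mu=|k|$, which we may assume positive. Consider a subinterval which begins and ends with a pair. On it $\int ds=O(N\mu^2)$, and $b=o(\mu^2)$ at its ends.

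Since $C\,dr=db-B\,ds$, we obtain $\int dr=o(\mu^2)$ and $b=o(\mu^2)$ on the whole subinterval; here $N$ is also chosen so that $N\sup_J|B|\to0$. The subinterval thus has length $o(\mu)$, and on it
\[
A=\hat A+o(\mu^2),\qquad B=k+o(\mu).
\]
By the cutting procedure following Lemma~\ref{l:block}, we may assume \eqref{stab} with $o(\mu\ell^2)$ in place of $o(\ell^2)$.

If $k>0$, the $v$-arc of a pair satisfies $\int b\,ds\le-\mu\ell^2/3$, so there are no pairs. If $k<0$, cut where $C_0\hat A=\frac34\mu^2$. Where $C_0\hat A\ge\frac34\mu^2$ there are no pairs, by \eqref{pair}. On the other piece Observation 1 applies with $\gamma=7\mu/(8C_0)$, and every pair contains the zero of $G$.

The number of pairs is therefore bounded. We may consequently assume that $J$ has no complete $w$-arc and, removing two end arcs, that $\varphi\ge0$. Then $P$ vanishes at both ends of each complete $v$-arc, and once inside. The arc contains two zeros of $a$ and, between them, a zero of $A$. If $A_0\ne0$ there is no such arc.

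Let $A_0=0$ and suppose that there are two such arcs. Let $\Delta s>0$ and $\Delta r$ be the increments of $s$ and $r$ between the corresponding zeros of $A$. Since $D_0\ne0$, we have $\Delta s=O(\Delta r)$. Since $a$ vanishes between these zeros, $a=o(\Delta r)$ there.

Integrating $dP$ from the end of the first arc to the beginning of the second, we find $\int b\,dr=o(\Delta r^2)$. On the other hand $db=o(1)\,ds+C\,dr$, and $b\ge0$ a.e.\ where $\dot r>0$, by \eqref{sing}. Hence
\[
\int b\,dr\ge(C_0/2-o(1))\,\Delta r^2,
\]
a contradiction.
\end{pf}

\subsection{Degenerate abnormal covectors}

If $H_0=a_0=b_0=0$, the control may move repeatedly from one edge to another. We then need finite variations. Those below are in the spirit of the cut-and-correct technique of \citet{LM} and \citet{HLD}.

Let $x=(s,r)$. An interval of length $\delta$ is \emph{$\eps$-bent} if the increment of $x$ on it satisfies $\|\Delta x\|_1\le(1-\eps)\delta$.

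\begin{lemma}\label{l:loops}
For every $\eps>0$ there exist $\eta>0$ and $N$ such that, far enough in the sequence:
\begin{itemize}
\item[(i)] on an $\eps$-bent subinterval of $I$ of length $\delta$, the curve $x$ is not contained in a strip of width $\eta\delta$;
\item[(ii)] $I$ does not contain $N$ disjoint $\eps$-bent intervals of the same length.
\end{itemize}
\end{lemma}

\begin{pf}
We use three standard facts; see, e.g., \citet{Je}.

First, the flow over an interval of length $\delta$ is
\[
e^{\Delta s\,X+\Delta r\,Y}\circ e^V+O(\delta^5).
\]
Here $V$ is a combination of brackets of $X,Y$ of lengths $j=2,3,4$. Its coefficients are $O(\delta^j)$, and they are polynomials in the iterated integrals of $x$.

Second, for any such combination $V$ with coefficients $O(\theta^j)$, the map $e^V$ is the flow of a control of duration $O(\theta)$, up to an error $O(\theta^5)$. This is Chow's theorem in the free nilpotent group of step four.

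Third, by (b) and the ball-box theorem, an error $\theta^4$ in the endpoint can be corrected in time $O(\theta)$.

(i) Suppose that the width is $o(\delta)$. After rescaling, $x$ converges uniformly, with bounded length, to a curve in a line. For such a curve $V=0$, so the coefficients of $V$ are $o(\delta^j)$. The endpoints of the subarc can then be joined in time $\|\Delta x\|_1+o(\delta)$, against optimality.

(ii) Fix $N$, suppose that such intervals exist, and let $V_1,\dots,V_N$ be the corresponding fields. For $z\in[0,N]^N$, replace the flow over the $j$-th interval by $e^{\Delta_js\,X+\Delta_jr\,Y}\circ e^{z_jV_j}$. The new endpoint is
\[
\Phi\circ e^{z_NW_N}\circ\dots\circ e^{z_1W_1}(q),\qquad q=q(0).
\]
Here $\Phi$ is the flow obtained for $z=0$, and $W_j$ is a pull-back of $V_j$. Since the total duration tends to zero, $W_j=\delta^2(\alpha_jZ+o(1))$ in the $C^2$ norm, with bounded $\alpha_j\in\RR$. In coordinates, the argument of $\Phi$ is therefore
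\[
q+\sum z_jW_j(q)+\frac{\delta^4}2\Big(\sum z_j\alpha_j\Big)^2(DZ\,Z)(q)+o(\delta^4).
\]
By Carath\'eodory's theorem there exists $z\ge0$, with at most $n+2$ nonzero entries, at which $\sum z_jW_j(q)$, $\sum z_j\alpha_j$, and $\sum z_j$ take the same values as at $(1,\dots,1)$.

With this $z$ we miss the original endpoint by $o(\delta^4)$. Each nontrivial factor $e^{z_jV_j}$ costs at most $c\sqrt N\delta$, where $c$ does not depend on $N$. We thus reach the original endpoint while saving at least
\[
\big(N\eps-c(n+2)\sqrt N-o(1)\big)\delta.
\]
For large $N$ this is a contradiction.
\end{pf}

We shall take limits of $x$ after translating and rescaling time and space by the same factor. The limit curves inherit property (i). In particular, they are nonconstant on every interval, and they are injective on every interval on which they lie in a line.

\begin{lemma}\label{l:abn}
If $H_0=a_0=b_0=0$, then $I$ is not wild.
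\end{lemma}

\begin{pf}
By (c), at most one of $A_0,B_0,C_0$ vanishes. Lemma~\ref{l:reg} is therefore available for both $v$ and $w$, and Lemma~\ref{l:edge} for all four choices of signs of $\dot s,\dot r$. Set
\[
\rho=|a|+|b|,\qquad \Gamma=\begin{pmatrix}A_0&B_0\\B_0&C_0\end{pmatrix}.
\]
By \eqref{eqs}, on an interval $W$ of length $L$ there is a quadratic polynomial $\Pi$ with Hessian $\Gamma$ such that
\be\label{taylor}
P=\Pi(x)+o(L^2),\qquad (a,b)=\nabla\Pi(x)+o(L).
\ee

{\bf Step 1.} \emph{If $\rho=O(L)$ on $W$ and $H=o(L\max_W|P|)$, then $P=o(L^2)$ on $W$.}

Otherwise rescale $W$ to unit length and divide $P$ by $\max_W|P|$. We obtain Lipschitz limits $\bar x$ and $\bar P\not\equiv0$. By \eqref{max} and \eqref{eqs}, $\int P\,dx=O(H)$ on every subinterval, so $\bar P\,d\bar x=0$. Then $\bar x$ is constant on some interval, which is impossible.

{\bf Step 2.} \emph{On a wild interval $W$ we have $\min\rho=o(L)$, $P=o(L^2)$, and $H=o(L^3)$.}

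If $\rho\gtrsim L$ on $W$, we can cut $W$ into a bounded number of pieces on which $|a|\gtrsim L$ or $|b|\gtrsim L$. None of them is wild, by \eqref{back} and Lemma~\ref{l:reg}. Hence $\min\rho=o(L)$ and $\rho=O(L)$.

If $H=0$, then $P=0$. If $H>0$ and $H\gtrsim L\max|P|$, we can cut $W$ into a bounded number of pieces on which $h_v,h_w$ oscillate by less than $2H$. On each piece $\dot s,\dot r$ do not change sign, so none is wild, by Lemma~\ref{l:edge}. In the remaining case Step 1 applies.

It follows from \eqref{taylor} that, with a suitable origin, the rescaled limit of $x|_W$ lies in the cone
\[
\mathcal C=\{x\mid x^T\Gamma x=0\},
\]
and that $(a,b)/L$ converges to $\Gamma\bar x$.

{\bf Step 3: the case $\det\Gamma\ne0$.} We may assume $C_0\ne0$. Let $W$ be the convex hull of the zeros of $b$ and of the backward arcs. If $I$ is wild, so is $W$, by Lemma~\ref{l:reg}.

By \eqref{back}, $b=o(L)$ at both ends of $W$. The origin is the only point of $\mathcal C$ at which the second component of $\Gamma x$ vanishes. The limit curve therefore starts and ends at the origin. Since $\mathcal C$ is a point or a pair of lines, the curve is either constant or has a closed subarc in a line. Both are impossible.

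{\bf Step 4: the case $\det\Gamma=0$.} Now $A_0C_0=B_0^2>0$ and $\mathcal C=\ker\Gamma=\RR e$, where $\|e\|_1=1$ and both components of $e$ are nonzero. Step 2 gives
\be\label{thin}
\rho+H^{1/3}=o(|W|)\quad\text{on every wild }W.
\ee
On a bang arc one of $h_v,h_w$ has third derivative $\pm A$ or $\pm C$. Since $|h_v|,|h_w|\le H$, bang arcs have length $O(H^{1/3})$.

When $H>0$, call a time a \emph{turn} if $h_vh_w=0$ there. When $H=0$, call it a turn if exactly one of $a,b$ vanishes there. We claim that every wild interval contains a turn. For $H>0$ this follows from Lemma~\ref{l:edge}.

For $H=0$, consider an interval without turns. By \eqref{sing}, the signs of $\dot s,\dot r$ are constant on each component of $\{\rho>0\}$. Suppose that $\rho$ has zeros. On any subinterval containing one of them, \eqref{taylor} and $P=0$ confine $x$ to a strip parallel to $e$, whose width is negligible with respect to the length of the subinterval.

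By Lemma~\ref{l:loops}(i), the mean of $\dot x$ on that subinterval is $\pm e+o(1)$. The sign is always the same, say $+$, because the subinterval can be enlarged continuously to the whole interval. Hence $\dot x$ has the signs of $e$ on each component of $\{\rho>0\}$, and also at each Lebesgue point in $\{\rho=0\}$. The interval is thus a single arc, which proves the claim.

Suppose that $I$ is wild. We can then select an unbounded number of turns in such a way that the minimum number of switching times in the complementary intervals tends to infinity. Let $t$ be any sequence of selected turns, and set $\delta=\rho(t)+H^{1/3}>0$. By \eqref{thin}, $\delta$ is negligible with respect to the distance from $t$ to the other selected turns and to the ends of $I$.

Rescale around $t$ by the factor $\delta$. By Step 1, $P/\delta^2$ stays locally bounded. We obtain a limit curve $\bar x:\RR\to\RR^2$ and a quadratic polynomial $\Pi$ with Hessian $\Gamma$ such that
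\[
P/\delta^2\to\Pi(\bar x),\qquad (a,b)/\delta\to\nabla\Pi(\bar x).
\]

Suppose that $H=o(\delta^3)$. Then $\Pi(\bar x)\equiv0$ by Step 1, while $\nabla\Pi(\bar x(0))\ne0$. So $\bar x$ lies in a parabola or in a line parallel to $e$.

In the first case, Lemma~\ref{l:loops}(i) on short intervals shows that $\bar x$ moves monotonically with unit speed, and hence covers the parabola. Long symmetric arcs of the parabola then contradict the same lemma.

In the second case $\nabla\Pi(\bar x)$ is constant and orthogonal to $e$. Thus $|a|,|b|\gtrsim\delta$ on $[t-\delta,t+\delta]$. If $H=0$, this contradicts the fact that $t$ is a turn. If $H>0$, Lemma~\ref{l:reg} gives $|h_v|=|h_w|=H$ on this interval, except within distance $O(H^{1/3})=o(\delta)$ of its ends. Again $t$ is not a turn.

Hence $\delta\asymp H^{1/3}$, and we may rescale by $H^{1/3}$ instead. The functions $h_v/H$ and $h_w/H$ converge too. The limit satisfies \eqref{max} with $H=1$, \eqref{eqs} with constant $A,B,C$, and \eqref{stab} with zero right-hand sides. For the last property, note that each block of the limit is a limit of blocks.

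The limit velocity cannot stay in one closed quadrant. Otherwise, by the symmetries, we may assume $\dot s,\dot r\ge0$ and $A_0,C_0>0$. Since $h_v\ne h_w$ at time $0$, there is a bang arc. All bang arcs are bounded, hence complete, so by \eqref{T1} there is a pair. This contradicts \eqref{pair}.

The limit curve is therefore bent on some interval $[-K,K]$. This holds for every sequence of selected turns. A diagonal argument provides $K$ and $\eps>0$ such that, far enough in the sequence, the interval $[t-KH^{1/3},t+KH^{1/3}]$ is $\eps$-bent for all selected turns $t$. These intervals are disjoint, contradicting Lemma~\ref{l:loops}(ii).
\end{pf}

We can now assemble the proofs of the positive results.

{\bf Proof of Theorem~\ref{t:crit}.}
Consider the wild interval $I$ obtained from Lemma~\ref{l:red} and satisfying \eqref{stab}. If $(a_0,b_0)\ne0$, we may assume $b_0\ne0$, and \eqref{back} and Lemma~\ref{l:reg} give a contradiction. If $a_0=b_0=0$ and $H_0>0$, then $h_v,h_w>0$ on $I$. Thus $\dot s,\dot r\ge0$, and Lemma~\ref{l:edge} gives a contradiction. The remaining case is excluded by Lemma~\ref{l:abn}.

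{\bf Proof of Theorem~\ref{t:main}(i).}
Each of the finitely many conditions in Theorem~\ref{t:crit} fails on an algebraic set of jets. Let us check that these sets are proper.

For independent vertices $v,w$, the fields $X,Y$ can be chosen arbitrarily. Take $X=\partial_1$ and $Y(0)=\partial_2$. Then $Z_{ij}(0)$ equals $\partial_1^{i+1}\partial_2^jY(0)$ plus terms involving derivatives of lower order. Any finite number of the vectors $Z_{ij}(0)$ can thus be prescribed. Hence (a) can be satisfied for every $n$, and each condition in (b) and (c) for $n\le7$.

Condition (d) is void if $m=2$. If $n=2$, it can be satisfied by its first two vectors. If $3\le n\le5$, take $X(v_i)(0)=\partial_i$ and prescribe the three brackets through the first derivatives.

All conditions therefore hold outside a proper algebraic set of jets. By Thom's theorem, the systems transversal to a Whitney stratification of this set form an open and dense set. For such systems the conditions hold on a dense subset of $M$. Finally, the set of tame points is open by definition.

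\section{Failure of the bound in the remaining dimensions}\label{s:neg}

Set $(d,k,n_0)=(1,5,8)$ if $m=2$, and $(d,k,n_0)=(2,3,6)$ if $m\ge3$. We have to prove Theorem~\ref{t:main}(ii) for $n\ge n_0$. We first study two homogeneous variational problems. For $m=2$ the model is a perturbation of Fuller's problem, and the underlying bracket degeneracy is the one studied by \citet{Ku} and \citet{ZB}.

For $u:[0,1]\to[-1,1]^d$, let $x(t)=\int_0^tu$. If $d=1$, let also $y(t)=\int_0^tx$. Let $\mathcal F$ be the space of functionals spanned, if $d=1$, by
\[
\int y^2dt,\quad\int x^2y\,dt,\quad\int t^ix^{4-i}dt\quad(0\le i\le3),
\]
and, if $d=2$, by
\begin{gather*}
\int x_ix_j\,dt,\quad\int tx_i\,dt\quad(1\le i\le j\le2),\\
\int x_1^2\,dx_2,\quad\int x_1x_2\,dx_2,\quad\int tx_1\,dx_2.
\end{gather*}
All of them are homogeneous of degree $k$ when $t,x$ have weight one and $y$ has weight two.

\begin{lemma}\label{l:model}
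There is a nonempty open set $\mathcal O\subset\mathcal F$ with the following property. Let $\mathcal L\in\mathcal O$, let $u$ minimize $\mathcal L$ on $[0,1]$, and let $0<\tau\le1$. Then, on $(0,\tau)$, no component of $u$ is identically $1$ or identically $-1$, and the gradient of $\mathcal L$ with respect to $u$ is not identically zero.
\end{lemma}

\begin{pf}
If $d=1$, put
\[
z=y,\quad \nu=|x|+|y|^{1/2},\quad \mathcal L_*=\int(y^2-\eta t^2x^2)\,dt.
\]
If $d=2$, put
\[
z=\nu=|x|,\qquad \mathcal L_*=\int|x|^2dt+\eta\int tx_1\,dx_2.
\]
We take $\kappa>0$ small, $\eta=\kappa^k$, and $\mathcal O$ a ball around $\mathcal L_*$ of radius much smaller than $\eta$. The constants $c,C$ below do not depend on $\kappa$.

A state with $\nu\le\kappa$ can be reached from rest in time $C\kappa$, with $\int z^2\le C\kappa^k$. Suppose that $u$ is optimal on $[0,1]$, either with free final state or with a fixed final state satisfying $\nu\le\kappa$. Comparing with a control which stays at rest until time $1-C\kappa$, we get $\int_0^1z^2\le C\kappa^k$.

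On the other hand, $\nu(t)\ge\kappa/4$ implies $\int_t^{t+\kappa}z^2\ge c\kappa^k$, by homogeneity and the bound on $u$. If this held for all $t\in[1/4,1/2]$, we would have $\int_0^1z^2\ge c\kappa^{k-1}$. For small $\kappa$ there is therefore $t_1\in[1/4,1/2]$ with $\nu(t_1)\le\kappa t_1$.

The restriction of $u$ to $[0,t_1]$ is optimal for its final state. Rescaling and iterating, we find $t_j\to0$ with $|x(t_j)|\le\kappa t_j$. This proves the first assertion.

Suppose now that the gradient vanishes on $(0,\tau)$. Recall that $|x_i|\le t$ and $|y|\le t^2$.

If $d=1$, write $\mathcal L=\int L\,dt$. Then $L_{xx}\le-\eta t^2$, and the Euler--Lagrange equation $\frac d{dt}L_x=L_y$ determines $u$ as an analytic function of $(t,x,y)$.

If $d=2$, write $\mathcal L=\int\omega$, where $\omega$ is a one-form in $(t,x)$. Then $d\omega(\partial_{x_1},\partial_{x_2})\ge\eta t/2$, and the Euler--Lagrange equations $d\omega((1,u),\partial_{x_i})=0$ determine $u$ as an analytic function of $(t,x)$.

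In both cases $u$ is analytic on $(0,\tau)$. By the first assertion, it takes values in $(-1,1)^d$ on some open interval. There the cost can be decreased. For $d=1$, perturb $y$ by a smooth function $\zeta$ with short support. The term $\int L_{xx}\dot\zeta^2$ then makes the second variation negative. For $d=2$, perturb $x$ by a loop with short support and negative area. The area term then dominates the second variation and makes it negative.
\end{pf}

{\bf Proof of Theorem~\ref{t:main}(ii).}
Put $Y_i=X_i$ for $1\le i\le d$, and $Y_0=X_{d+1}+\dots+X_m$. Freezing the last $m-d$ inputs at $1$ gives the system
\be\label{face}
\dot q=Y_0+\sum_{i\le d}u_iY_i.
\ee
Let $W_1,\dots,W_N$ be the brackets of length at most $k$ in a Hall basis, ordered by length, with $Y_1<\dots<Y_d<Y_0$. Exactly $n_0$ of them have length less than $k$.

We use the product expansion of \citet{Su86}; see \citet{BLM} for error estimates. It states that, uniformly in $u$,
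\[
q(T)=e^{\xi_1W_1}\circ\dots\circ e^{\xi_NW_N}(q(0))+O(T^{k+1}).
\]
The coefficients, evaluated at $T$, are given by $\xi_{Y_0}=t$, $\xi_{Y_i}=x_i$, and
\[
\xi_{\ad_V^jW}=\frac1{j!}\int\xi_V^j\,d\xi_W\qquad(j\text{ maximal}).
\]
Up to nonzero factors, the coefficients of the brackets of length $k$ are the generators of $\mathcal F$, with one exception. For $d=1$, the generator $\int y^2$ is replaced by
\be\label{parts}
\int_0^Ttxy\,dt=\tfrac12Ty(T)^2-\tfrac12\int_0^Ty^2dt.
\ee

Suppose that $W_1,\dots,W_{n_0}$ are independent at $q_0$. In local coordinates, take a complement of their span, and use the chart
\[
(\xi,\zeta)\mapsto e^{\xi_1W_1}\circ\dots\circ e^{\xi_{n_0}W_{n_0}}(q_0+\zeta),
\]
where $\zeta$ ranges in that complement. Let $\theta$ be the coordinate corresponding to $Y_0$. Along the trajectories of \eqref{face} starting at $q_0$,
\[
\theta(q(T))=T+\sum_{j>n_0}c_j\xi_j+O(T^{k+1}),\quad c_j=W_j\theta(q_0).
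\]
For $d=1$ we remove the boundary term in \eqref{parts} by adding to $\theta$ a cubic monomial in the coordinates. In both cases we obtain
\be\label{theta}
\theta(q(T))=T-\mathcal L(u)+O(T^{k+1}),
\ee
where $\mathcal L\in\mathcal F$ is evaluated on $[0,T]$. The functional $\mathcal L$ is a surjective linear function of $(c_j)$.

Every choice of $(c_j)$ occurs. Indeed, in the free nilpotent Lie algebra of step $k$ generated by $Y_0,\dots,Y_d$, the elements $W_j-c_jY_0$, $j>n_0$, span an abelian subalgebra. The corresponding homogeneous space has dimension $n_0$. At its base point $W_1,\dots,W_{n_0}$ form a basis, and $W_j=c_jY_0$ for $j>n_0$. Take its product with $\RR^{n-n_0}$, put $X_i=Y_0/(m-d)$ for $i>d$, and transplant this germ to $M$.

Choose $(c_j)$ so that $\mathcal L\in\mathcal O$. The independence of $W_1,\dots,W_{n_0}$, the condition $\mathcal L\in\mathcal O$, and the inequalities $X_i\theta(q_0)>0$ for $i>d$ persist for all nearby systems and all nearby points $q_0$. We show that these properties prevent $q_0$ from being tame.

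For small $T$, maximize $\theta(q(T))$ over all trajectories of \eqref{sys} with $q(0)=q_0$. A maximizer exists by Filippov's theorem. It is time-optimal: if its endpoint could be reached earlier, the remaining time could be spent following $Y_0$ and increasing $\theta$. By the maximum principle with $\lb(T)=d\theta$, it satisfies $u_i=1$ for $i>d$. It is thus a trajectory of \eqref{face}.

Compare \eqref{theta} with the Volterra expansion of $\theta(q(T))$ to order $k$. By homogeneity, the error in \eqref{theta} is exactly the Volterra remainder. This is a sum of $(k+1)$-fold iterated integrals of the controls against smooth functions of $q$. Hence the maximizing control $u^T$, rescaled to $[0,1]$, minimizes $\mathcal L+T\mathcal R_T$, where $\mathcal R_T$ is bounded and Lipschitz for the $L^1$ norm, uniformly in $T$.

Suppose that $q_0$ is tame. Along a sequence $T\to0$, the controls $u^T$ converge weakly-$*$ to a minimizer $\bar u$ of $\mathcal L$, and their switching times converge. There is then $\tau>0$ such that each compact subinterval of $(0,\tau)$ eventually lies in one arc of $u^T$.

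By the first assertion of Lemma~\ref{l:model}, all $d$ inputs are singular on this arc. Two-sided variations are therefore available at almost every time of the arc, so the gradient of $\mathcal L$ at $u^T$ is $O(T)$ there. These gradients are combinations of iterated integrals, and they converge uniformly to the gradient at $\bar u$. The latter vanishes on $(0,\tau)$, contradicting the second assertion of Lemma~\ref{l:model}.

\section{Conclusion}

We have determined when short time-optimal trajectories of a driftless system with independently bounded inputs have a bounded number of arcs near generic points. The critical dimension is seven for two inputs, and five for any larger number of inputs. These numbers count the vector fields that a covector must annihilate in order for the models of Section~\ref{s:neg} to appear.

The proof relies on compactness and does not provide the value of the bound. The sharp value is five for $(m,n)=(2,3)$ \citep{S19}. Its determination in the higher-dimensional cases covered by Theorem~\ref{t:main}(i) is left open.

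\end{document}
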